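# Robust Generalization Requires More Data or a Classifier That Keeps State

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt et al. exhibited a Gaussian model in $\mathbb R^d$ in which one sample suffices for accurate classification, while adversarially robust classification takes about $\sqrt d$ samples. Their attack is computed from the training set. We ask what robustness costs when the training set is secret and the adversary has $q$ adaptive label queries. We determine the sample complexity for every $q$, up to a factor of $\log d$, and find that it depends on whether the classifier may keep state. Without state, $d^{3/2}$ queries restore the whole gap: one efficient attack fools every accurate classifier trained on too few samples on almost all inputs, even if the classifier is randomized or has a secret key. With state, $O(\log q)$ samples suffice, and this dependence is optimal. The defense stores one extra vector, which may be public, and it never rejects a query. The upper bound extends to arbitrary signals under sub-Gaussian noise and, in a weaker form, to arbitrary learners and perturbation sets.

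## 1 Introduction

Accurate classifiers can often be fooled by small changes to their inputs. Schmidt, Santurkar, Tsipras, Talwar and Mądry [1] gave a statistical explanation. For a mixture of two Gaussians, every learning algorithm needs polynomially more samples to be robust than to be accurate. Their attack does not look at the classifier, which suggests that hiding the model is of no use.

The attack does look at the training set. An adversary facing a deployed system usually has different resources: knowledge of the data distribution, and the ability to submit inputs and read the labels. The defender also has an option that the usual definition of robust error leaves out. It can remember earlier queries. Such *stateful* defenses have been proposed [2, 3] and broken [4], and we know of no result showing that state reduces the need for training data. We therefore ask:

> *How many samples does robust generalization require against an adversary who learns about the classifier by querying it?*

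We answer this question for the Gaussian model. With the noise level of [1] and a constant $\ell_\infty$ radius, the sample complexities are as follows, up to a factor of $O(\log d)$.

| Setting | Samples |
|---|---|
| No adversary [1] | $1$ |
| Adversary knows the training set [1] | $\sqrt d$ |
| $q$ queries, stateless classifier | $1+\min\{\sqrt q/d^{1/4},\ \sqrt d\}$ |
| $q$ queries, stateful classifier | $\min\{\log q,\ \sqrt d\}$ |

At $q=d^2$, every stateless classifier needs $\Omega(\sqrt d/\log d)$ samples, and a stateful one needs $O(\log d)$. So the lower bound of [1] survives every form of gradient masking, randomization and secrecy, but it does not survive memory.

These results also address three directions proposed in [1]. The attack shows that, with too little data, high accuracy forces vulnerability on almost all inputs. The table quantifies how much a more benign threat model helps. Finally, our upper bounds apply well beyond two Gaussians.

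### 1.1 A motivating example: Patching a public classifier

Suppose that the class means are $\pm\theta$ with $\|\theta\|^2=d$, and that the noise has standard deviation $d^{1/4}$ per coordinate. The signed average of $n$ samples is $w=\theta+\xi$, where $\|\xi\|^2\approx d^{3/2}/n$. For small $n$, the vector $w$ is mostly noise. The classifier $\operatorname{sgn}\langle w,x\rangle$ is accurate, but an adversary can learn $\xi$ by queries and then perturb along it.

Now keep $w$ secret and classify with a second vector $v$, initially zero. Before answering a query $x$, move $v$ along $x$ until $\langle v,x\rangle$ roughly agrees with $\langle w,x\rangle$. One might expect a persistent adversary to drive $v$ all the way to $w$. We show that with $n\approx\log q$ samples this does not happen. The queries can extract the signal $\theta$, but they extract too little of $\xi$ to mount an attack.

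### 1.2 Outline of the paper

Section 2 states the results. Sections 3 and 4 explain the lower and upper bounds. Sections 5 and 6 cover related work and open questions. Complete proofs are in the appendices.

## 2 Theoretical Results

We write $\|\cdot\|$ for the Euclidean norm. Logarithms are natural, all maps are measurable, and $c,c_1,C$ are positive universal constants unless stated otherwise.

### 2.1 The Gaussian model

**Definition 1 (Gaussian model [1]).** The label $y$ is uniform in $\{\pm1\}$, and $x\sim\mathcal N(y\theta,\sigma^2I)$.

**Definition 2 (Defense).** A *defense* receives a training set $S$ of $n$ samples and private randomness. It then answers a sequence of queries with labels. It is *stateless* if training produces a function $f:\mathbb R^d\to[-1,1]$ and each query $x$ receives an independent label with mean $f(x)$. A *stateful* defense may also use the history of queries.

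**Definition 3 (Query-robust error).** A *$q$-query adversary* knows the data distribution and the defense algorithm, but not $S$ or the private randomness. It receives a fresh example $(x,y)$ and makes at most $q$ adaptive queries. It designates one query as final before seeing the answer, and the defense is not told which one. The final query must lie in the perturbation set $\mathcal B(x)$, while the others are unrestricted. The adversary *succeeds* if the final answer differs from $y$. The *$q$-query error* is the supremum of the success probability over all such adversaries.

In this subsection $\mathcal B(x)$ is the $\ell_\infty$ ball of radius $\varepsilon$. Let $\Theta=\{\theta: d/2\le\|\theta\|^2\le2d\}$. Let $N_{\rm stateless}$ and $N_{\rm stateful}$ be the least $n$ for which a defense of that kind has $q$-query error at most 1% for all $\theta\in\Theta$.

**Standard generalization.** Without an adversary, the sample complexity has order
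$$n_0=\sigma^4/d .$$
The calibration of [1] is $\sigma\asymp d^{1/4}$, which makes $n_0$ a constant.

**Robust generalization.** Against an adversary who knows $S$, at least $\varepsilon^2\sigma^2/(8\log d)$ samples are needed [1]. Our main theorem describes the range between these two quantities.

**Theorem 4.** *For every $c_0>0$ there are $c,C,d_0>0$ such that the following holds. Let $d\ge d_0$, $c_0d^{1/4}\le\sigma\le c_1\sqrt d$, $0<\varepsilon\le1/4$ and $q\ge2$. Then*
$$c\left(n_0+\min\left\{\frac{\varepsilon^2\sigma^2}{\log d},\frac{\varepsilon\sigma^3\sqrt q}{d\sqrt{\log d}}\right\}\right)\le N_{\rm stateless}\le C\left(n_0+\min\left\{\varepsilon^2\sigma^2,\frac{\varepsilon\sigma^3\sqrt q}{d}\right\}\right)$$
*and*
$$c\,n_0\le N_{\rm stateful}\le C\left(n_0+\min\{\varepsilon^2\sigma^2,\ n_0\log q\}\right).$$
*If $q\ge d^{32}$, then also $N_{\rm stateful}\ge c\min\{\varepsilon^2\sigma^2/\log d,\ n_0\log q\}$.*

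For $q<d^{32}$ we have $\log q=O(\log d)$. Hence both sample complexities are determined within a factor of $O(\log d)$ for every $q$.

The stateless lower bound comes from a stronger statement: the more accurate the classifier, the more often it is fooled.

**Theorem 5.** *Let $d\ge3$, $\sigma\ge1$, $0<\varepsilon\le1$ and $1\le n\le\varepsilon^2\sigma^2/(64\log d)$. Draw $\theta\sim\mathcal N(0,I)$. There is a single $q$-query adversary, using $O(d)$ operations per query, with the following property. Against every stateless defense with expected standard error $\beta$, it succeeds with probability at least $1-\beta-\delta$, where*
$$\delta=\frac{4nd\sqrt{\log d}}{\varepsilon\sigma^3\sqrt q}+\frac{13\varepsilon\sqrt d}{\sigma^2}+\frac7\sigma+\frac4d .$$
*Its perturbation depends on the test example only through the label.*

For example, let $\sigma\asymp d^{1/4}$, $n=o(\sqrt d/\log d)$ and $q\ge d^{3/2}$. Then we can choose $\varepsilon\to0$ so that $\delta\to0$. One vanishing perturbation per class fools the classifier on a $1-\beta-o(1)$ fraction of inputs.

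The next theorem gives the limit of what state can do. We have not optimized its constants.

**Theorem 6.** *Let $d\ge3$, $\sigma\ge1$, $0<\varepsilon\le1$ and $q\ge d^{32}$. Draw $\theta\sim\mathcal N(0,I)$. If*
$$1\le n\le\min\left\{\frac{\varepsilon^2\sigma^2}{16\log d},\ \frac{\sigma^4\log q}{2048\,d}\right\},$$
*then against every stateful defense some $q$-query adversary succeeds with probability at least $\frac12-C\left(\frac{\sqrt{nd}}{\sigma^3}+\frac1\sigma+\frac1d\right)$.*

### 2.2 General data models

The stateful upper bound uses the rule from Section 1.1.

**Definition 7 (Patching).** Given a secret vector $w$ and a threshold $\tau>0$, start with $v=0$. On a query $x'\ne0$, put $u=x'/\|x'\|$. While $|\langle w-v,u\rangle|>\tau$, perform the *patch*
$$v\leftarrow v+\tau\operatorname{sgn}(\langle w-v,u\rangle)\,u .$$

All patches for one query can be done together in $O(d)$ operations.

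**Arbitrary signals.** A random vector $\xi$ is *$s$-sub-Gaussian* if $\mathbb E e^{\langle u,\xi\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$. Patching lets a classifier behave as if its training vectors and its test point had no noise.

**Theorem 8.** *Let $\sigma\ge1$ and $\eta,\delta\in(0,1]$. Let $z,z_1,\dots,z_m$ be any vectors of squared norm at most $2d$. Let $x=z+\xi$ and $w_i=z_i+\xi_i$, where the noise vectors are independent, $\xi$ is $\sigma$-sub-Gaussian, and each $\xi_i$ is $s$-sub-Gaussian. Assume*
$$\sigma^2\log\frac{10m}\delta\le c\,\eta^2d,\qquad s^2\sigma^2\log\frac{10mq}\delta\le c\,\eta^4d .$$
*Run patching for each $w_i$ with $\tau=\eta\sqrt d/(20\sigma)$, and call its state $v_i$. Let $q$ queries be made by an adversary who knows $x,z,z_1,\dots,z_m$ and sees every $v_i$ at all times.*

*With probability at least $1-\delta$, each $v_i$ is patched $O(\sigma^2/\eta^2)$ times, and after every query of the form $x+\Delta$ with $\|\Delta\|\le\sqrt d$,*
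$$|\langle v_i,x+\Delta\rangle-\langle z_i,z+\Delta\rangle|\le\eta d\qquad\text{for all } i .$$

The Gaussian model is the case $m=1$ and $s^2=\sigma^2/n$. The guarantee there is stronger than Definition 3 requires: the deployed vector is public, and none of the adversary's attempts succeeds.

For a nonparametric example, take any distribution of labeled signals on the sphere of radius $\sqrt d$. Suppose that the classes are at distance at least $\gamma\sqrt d$ and that the support is covered by $N$ sets of diameter $\gamma\sqrt d/4$. Let the $w_i$ be $m$ noisy training examples, so $s=\sigma$, and output the label of the largest inner product.

Except with probability $N/m$, some training signal shares a set of the cover with $z$. For $\|\Delta\|\le\gamma\sqrt d/4$, its inner product with $z+\Delta$ exceeds that of every signal of the other class by at least $5\gamma^2d/32$. So whenever Theorem 8 applies with $\eta=\gamma^2/16$, the $q$-query error is at most $N/m+\delta$. Up to $\delta$, this is the bound for noise-free data.

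**Arbitrary learners.** Our last result allows any input space, distribution and perturbation set. Let $\nu$ be the law of the model $h$ that some learner produces from a fresh training set. We say that $\nu$ *resists transfer with parameters $(\beta,L)$* if there are sets of models $H_{x,y}$ such that $\mathbb E_{x,y}\,\nu(H_{x,y})\ge1-\beta$ and
$$\nu\{h\in H_{x,y}:h(x')\ne y\}\le e^{-L}\qquad\text{for all }(x,y)\text{ and all }x'\in\mathcal B(x).$$
One can think of $H_{x,y}$ as the models that classify $x$ confidently. The condition concerns only perturbations fixed before training, so every trained model may still have adversarial examples everywhere.

**Theorem 9.** *Suppose that $\nu$ resists transfer with parameters $(\beta,L)$, and that $\mathrm{KL}(\nu\|\pi)\le K$ for a distribution $\pi$ known to the defender. For $\eta\in(0,1]$, there is a stateful defense that uses*
$$k=\left\lceil 8\eta^{-3}(1+K/L)\log(2q+1)\right\rceil$$
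*independently trained models and has $q$-query error at most $\beta+\eta+2/L$.*

Neither the dimension nor the size of $\mathcal B(x)$ appears. In the Gaussian model $K/L\le4$ (Appendix B.2), so we recover the overhead $O(\log q)$. This general defense need not be computationally efficient.

## 3 Lower Bounds for the Gaussian Model

We start from the posterior used in [1]. For $\theta\sim\mathcal N(0,I)$, let $\mu=\mathbb E[\theta\mid S]$ and $\rho^2=\sigma^2/(\sigma^2+n)$. Then
$$\theta=\mu+\zeta,\qquad \mu\sim\mathcal N(0,(1-\rho^2)I),\qquad\zeta\sim\mathcal N(0,\rho^2I).\tag{1}$$
Here $1-\rho^2\le n/\sigma^2$, and $\zeta$ is independent of $S$ and of the private randomness.

Given $S$, the vectors $\theta-2\mu$ and $-\theta$ have the same law. An adversary who knows $S$ can therefore turn positive examples into perfect negative ones, by doubling the perturbation of [1]. Our adversary must find a substitute for $2\mu$ by querying a classifier that may be designed to mislead it.

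**The attack.** We describe it for $y=+1$. For $y=-1$, negate $\theta$ and all answers. Put $\alpha=\varepsilon/(4\sqrt{q\log d})$ and $a_0=0$, and choose $T$ uniformly from $\{0,\dots,q-1\}$. For $t=0,\dots,T-1$:

1. Draw $p$ uniformly from $[0,1]$ and $g,g'\sim\mathcal N(0,I)$. Put $\kappa_t(p)^2=4p(1-p)\rho^2+(1-p^2)t\alpha^2$.
2. Query $U_t(p)+\sigma g$, where $U_t(p)=p(\theta-a_t)-(1-p)\theta+\kappa_t(p)g'$. Let $b$ be the answer.
3. Let $a_{t+1}$ be the projection of $a_t+\alpha bg$ onto $[-\varepsilon,\varepsilon]^d$.

The final query is $x-a_T$.

The queries lie around the segment from the negative mean to the attacked positive mean. As long as the classifier tells the two ends apart, its average gradient along the segment should correlate with $2\mu-a_t$. This gives progress as in the perceptron algorithm, with no convexity assumption on the classifier.

There are two difficulties. First, the adversary has only one $\theta$, so $a_t$ comes to depend on $\zeta$, and we cannot treat $\zeta$ as fresh noise. We resolve this with a bound that is uniform over all perturbations. Write $f_\sigma(u)=\mathbb Ef(u+\sigma g)$.

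**Lemma 10.** *For every $f:\mathbb R^d\to[-1,1]$, $u_0\in\mathbb R^d$ and $r\ge0$,*
$$\mathop{\mathbb E}_{g\sim\mathcal N(0,I)}\ \sup_{\|u\|\le r}|\langle\nabla f_\sigma(u_0+u),g\rangle|\le\frac{2(r+\sigma)}{\sigma^2}.$$

Second, each step $bg$ is mostly noise, and the usual analysis of stochastic gradients would not give the sharp rate. However, $bg$ is within $O(1)$ of a standard Gaussian vector in Wasserstein distance. The accumulated Gaussian part is too small for the classifier to notice, so we add it to the target $2\mu$ and pay only for the remainder.

A stateful defense could learn $\theta$ from these queries. For Theorem 6 the adversary instead submits pure noise, and recovers the gradients by importance weighting. This costs a factor of $e^{O(n/n_0)}$ in the number of queries, which explains the threshold $n_0\log q$.

## 4 Upper Bounds for Stateful Defenses

Each patch is described by a time and a sign. Thus $M$ patches reveal about $M\log q$ nats, and the task is to bound $M$.

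Each patch lowers $\|w-v\|^2$ by at least $\tau^2$, so $M\le\|w\|^2/\tau^2$. This standard bound is too weak, because $w$ is mostly noise. We show that $w$ can be replaced by the signal $\theta$. Only $(2q)^M$ vectors are reachable in $M$ patches, and the noise can account for only $O(s^2M\log q)$ of the progress of any of them. When $\tau^2$ is a large multiple of $s^2\log q$, most of the progress must come from the signal. Hence $M=O(\|\theta\|^2/\tau^2)$.

Theorem 9 follows the same plan with multiplicative weights. The potential is the log-likelihood of the secret models, and $\mathrm{KL}(\nu\|\pi)$ plays the role of $\|\theta\|^2$.

## 5 Related Work

- Bhagoji, Cullina and Mittal [5] and Dan, Wei and Ravikumar [6] sharpened the analysis of the Gaussian model. Carmon et al. [7] showed that the additional samples may be unlabeled. Prach and Lampert [8] gave a distribution family with an exponential gap. Hanneke and Shaeiri [9] showed that there is no gap in distribution-free PAC learning. In all of these works, the adversary has full knowledge of a fixed classifier.

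- Głuch and Urbanke [10] study the closest threat model. Their adversary also knows the distribution but not the training set. They bound its query complexity from below through the entropy of the decision boundary, and apply this to particular stateless learners. Our bounds concern all learners and are tight in the sample size. Ashtiani, Pathak and Urner [11] relate the query complexity of perfect adversaries to robust PAC learning.

- Etesami, Mahloujifar and Mahmoody [12] give query attacks based on concentration of measure. Their cost is polynomial in the inverse probability of the target set, which can be exponentially small here. Our attack uses one-point gradient estimates [13, 14] and online gradient descent [15]. In working against every classifier, it resembles the attack of Hardt and Woodruff [16] on linear sketches.

- Existing stateful defenses detect similar queries [2, 3]. Feng et al. [4] broke them with adaptive attacks, and Hooda et al. [17] analyzed their trade-off between detection and false alarms. Patching does not try to detect anything. Our stateless upper bound is a form of the random noise defense [18].

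**Adaptive data analysis.** Keeping a public hypothesis and correcting it when it disagrees with secret data is the idea behind private multiplicative weights [19] and iterative database constructions [20]. Counting transcripts is due to Dwork et al. [21] and Blum and Hardt [22]. Feldman and Steinke [23] apply such methods to ensembles of estimators. The general-purpose bounds in this line of work guarantee accuracy on every query, at a cost polynomial in either $q$ or the number of corrections. Our addition is the argument of Section 4, which bounds the number of corrections without needing accuracy on the adversary's probes.

**Gaussian tools.** We use Talagrand's transport inequality [24] and the Maurey–Pisier interpolation [25]. The proof of Lemma 10 follows the PAC-Bayesian method for bounding suprema, as in [26].

## 6 Discussion and Future Directions

In the Gaussian model, the extra data is needed to average away training noise that the adversary can discover. A fixed classifier cannot hide this noise for long. A stateful classifier can hide it for exponentially many queries. Its adversarial examples still exist, and anyone who obtains the secret vector can compute them.

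The matching bounds are specific to the Gaussian model, and the attacks use knowledge of $\theta$. Theorem 9 helps only when $K/L$ is moderate. None of our defenses helps against perturbations that transfer between independently trained models.

**Neural networks.** Theorem 8 applies to a first layer whose weights are a signal plus independent sub-Gaussian noise. It is open whether trained networks have enough of this structure for patching to work.

**Necessary conditions.** Is the dependence on $K/L$ in Theorem 9 optimal?

**Partial leaks.** It would be useful to know how the guarantees degrade when some training examples are exposed and the defender does not know which.

## References

[1] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. NeurIPS 2018.

[2] S. Chen, N. Carlini, D. Wagner. Stateful detection of black-box adversarial attacks. SPAI 2020.

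[3] H. Li et al. Blacklight: Scalable defense for neural networks against query-based black-box attacks. USENIX Security 2022.

[4] R. Feng et al. Stateful defenses for machine learning models are not yet secure against black-box attacks. CCS 2023.

[5] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS 2019.

[6] C. Dan, Y. Wei, P. Ravikumar. Sharp statistical guarantees for adversarially robust Gaussian classification. ICML 2020.

[7] Y. Carmon et al. Unlabeled data improves adversarial robustness. NeurIPS 2019.

[8] B. Prach, C. Lampert. Intriguing properties of robust classification. arXiv:2412.04245.

[9] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[10] G. Głuch, R. Urbanke. Query complexity of adversarial attacks. ICML 2021.

[11] H. Ashtiani, V. Pathak, R. Urner. Black-box certification and learning under adversarial perturbations. ICML 2020.

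[12] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. SODA 2020.

[13] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA 2005.

[14] A. Ilyas, L. Engstrom, A. Athalye, J. Lin. Black-box adversarial attacks with limited queries and information. ICML 2018.

[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[16] M. Hardt, D. Woodruff. How robust are linear sketches to adaptive inputs? STOC 2013.

[17] A. Hooda et al. Theoretically principled trade-off for stateful defenses against query-based black-box attacks. arXiv:2307.16331.

[18] Z. Qin, Y. Fan, H. Zha, B. Wu. Random noise defense against query-based black-box attacks. NeurIPS 2021.

[19] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

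[20] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[21] C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.

[22] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML 2015.

[23] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.

[24] M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.

[25] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.

[26] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

## A Omitted proofs for the Gaussian model

### A.1 Upper bounds

Assume $1\le\sigma\le c_1\sqrt d$, $\varepsilon\le1/4$ and $\theta\in\Theta$. Put $w=\frac1n\sum_iy_ix_i=\theta+\xi$, so that $\xi\sim\mathcal N(0,s^2I)$ with $s^2=\sigma^2/n$. Every allowed perturbation has $\|\Delta\|\le\varepsilon\sqrt d\le\sqrt d/4$, and hence
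$$\|\theta\|^2+y\langle\theta,\Delta\rangle\ge\|\theta\|\left(\|\theta\|-\sqrt d/4\right)\ge0.3\,d.\tag{2}$$

**The stateless upper bound in Theorem 4.** Let $\tau=\lambda\sqrt d/\sigma$ for a small constant $\lambda$. Answer a query $x'$ with the sign of $\langle w,x'\rangle+\tau\|x'\|Z$, where $Z\sim\mathcal N(0,1)$ is fresh.

We only help the adversary by revealing the real number $\langle\xi,u\rangle+\tau Z$, with $u=x'/\|x'\|$, for each query before the final one. Given its view, $\xi$ is then Gaussian with some mean $\hat\xi$ and covariance $\Sigma\preceq s^2I$. One query lowers $\operatorname{tr}\Sigma$ by
$$\frac{\|\Sigma u\|^2}{u^\top\Sigma u+\tau^2}\le\frac{s^4}{\tau^2}.$$
At the time of the final query we therefore have $\mathbb E\|\hat\xi\|^2=s^2d-\mathbb E\operatorname{tr}\Sigma\le\min\{qs^4/\tau^2,s^2d\}$. The final perturbation $\Delta$ is a function of the view, so
$$\mathbb E\langle\xi,\Delta\rangle^2\le\varepsilon^2d\left(s^2+\min\{qs^4/\tau^2,\ s^2d\}\right).\tag{3}$$

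By (2), an error requires
$$\big|\langle\theta,x-y\theta\rangle+\langle\xi,x\rangle+\tau\|x+\Delta\|Z+\langle\xi,\Delta\rangle\big|\ge0.3\,d .$$
The first three terms have second moments at most $2\sigma^2d$, $3s^2\sigma^2d$ and $7\tau^2\sigma^2d$. By (3) and Markov's inequality, the error is at most
$$C\left(\frac{\sigma^2}d+\frac{n_0}n+\lambda^2+\varepsilon^2\min\left\{\frac{q\sigma^6}{\lambda^2n^2d^2},\frac{\sigma^2}n\right\}\right).$$
For small $c_1$ and $\lambda$, this is at most 1% at the stated sample size. ∎

**The stateful upper bound in Theorem 4.** Patch with the secret vector $w$ and answer $\operatorname{sgn}\langle v,x'\rangle$. Apply Theorem 8 with $m=1$, $z_1=\theta$, $z=y\theta$, $\eta=1/4$ and $\delta=1/100$. Its hypotheses hold when $c_1$ is small and $n\ge Cn_0\log q$. By (2), its conclusion implies that every allowed perturbation that is queried gets the correct label. The bound $C(n_0+\varepsilon^2\sigma^2)$ follows from the stateless case. ∎

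### A.2 Lower bounds

For $|f|\le1$ we have $\nabla f_\sigma(u)=\sigma^{-1}\mathbb E[f(u+\sigma g)g]$. It follows that $\|\nabla f_\sigma\|\le1/\sigma$. Differentiating once more shows that $\nabla f_\sigma$ is $2/\sigma^2$-Lipschitz.

**Proof of Lemma 10.** By translating $f$, assume $u_0=0$. Let $V=\nabla f_{\sigma/\sqrt2}$ and $Q_u=\mathcal N(u,\frac{\sigma^2}2I)$. Then
$$\|V\|\le\sqrt2/\sigma,\qquad\nabla f_\sigma(u)=\mathbb E_{Q_u}V,\qquad\mathrm{KL}(Q_u\|Q_0)=\|u\|^2/\sigma^2.$$
The Donsker–Varadhan inequality gives, for all $g$, $\lambda>0$ and $\|u\|\le r$,
$$\lambda|\langle\nabla f_\sigma(u),g\rangle|\le\mathbb E_{Q_u}\lambda|\langle V,g\rangle|\le\frac{r^2}{\sigma^2}+\log\mathbb E_{Q_0}e^{\lambda|\langle V,g\rangle|}.$$
The right side does not depend on $u$. By Jensen's inequality, its expectation over $g$ is at most $r^2/\sigma^2+\log2+\lambda^2/\sigma^2$. Take $\lambda=r+\sigma$. ∎

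**Proof of Theorem 5.** Let $y=+1$ and $F=f_\sigma$. For the analysis, run all $q$ rounds of the attack from Section 3.

*Step 1: Separating the noise.* Let $\mathcal F_t$ contain $S,f,\theta$ and all variables from rounds before $t$. Given $\mathcal F_t$, the step $bg$ of round $t$ has mean $\sigma V_t$, where
$$V_t=\mathbb E_{p,g'}\nabla F(U_t(p)).$$
Since $bg\in\{g,-g\}$, its conditional law $Q$ has density at most 2 with respect to $\mathcal N(0,I)$.

Talagrand's inequality [24] states that $W_2^2(Q,\mathcal N(0,I))\le2\,\mathrm{KL}(Q\|\mathcal N(0,I))$, and the right side is at most $2\log2$. On an enlarged probability space we can thus write $bg=\gamma_t+e_t$, where $\gamma_t\sim\mathcal N(0,I)$ is independent of $\mathcal F_t$ and
$$\mathbb E[e_t\mid\mathcal F_t]=\sigma V_t,\qquad\mathbb E[\|e_t\|^2\mid\mathcal F_t]\le2 .$$
We include $\gamma_t$ in $\mathcal F_{t+1}$. The sum $Z_t=\alpha\sum_{j<t}\gamma_j$ has law $\mathcal N(0,t\alpha^2I)$ and is independent of $(S,f,\theta)$.

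*Step 2: The potential.* Put $D_t=2\mu+Z_t-a_t$. Let $E_t\in\mathcal F_t$ be the event that $\|2\mu+Z_j\|_\infty\le\varepsilon$ for all $j\le t$. The Gaussian tail bound for $\mu$ and Doob's maximal inequality for $Z_j$ give
$$\mathbb P[E_q^c]\le2de^{-\varepsilon^2\sigma^2/(32n)}+2de^{-\varepsilon^2/(8q\alpha^2)}\le4/d .$$

On $E_{t+1}$, the point $2\mu+Z_{t+1}$ lies in the box onto which we project. Hence $\|D_{t+1}\|\le\|D_t-\alpha e_t\|$ on this event. Since $E_{t+1}\subseteq E_t$,
$$\mathbb E[1_{E_{t+1}}\|D_{t+1}\|^2]\le\mathbb E[1_{E_t}\|D_t\|^2]-2\alpha\sigma\,\mathbb E[1_{E_t}\langle V_t,D_t\rangle]+2\alpha^2 .$$
We sum over $t$ and use $\mathbb E\|D_0\|^2\le4nd/\sigma^2$ to obtain
$$\frac1q\sum_{t<q}\mathbb E[1_{E_t}\langle V_t,D_t\rangle]\le\frac{2nd}{\sigma^3\alpha q}+\frac\alpha\sigma\le\frac{8nd\sqrt{\log d}}{\varepsilon\sigma^3\sqrt q}+\frac1\sigma.\tag{4}$$

*Step 3: Interpolation.* Fix $t$. By (1),
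$$U_t(p)=-\mu+pD_t+G(p),\qquad G(p)=(2p-1)\zeta-pZ_t+\kappa_t(p)g' .$$
The Gaussian process $G$ is independent of $(S,f)$ and has independent coordinates. By the choice of $\kappa_t$, each coordinate has variance $\rho^2+t\alpha^2$ for every $p$. Therefore $G(p)$ and its derivative $\dot G(p)=2\zeta-Z_t+\kappa_t'(p)g'$ are uncorrelated, and hence independent, for $0<p<1$.

Each coordinate of $\dot G(p)$ has standard deviation at most $3+|\kappa_t'(p)|$. As $\kappa_t^2$ is concave and at most 2, the function $\kappa_t$ has total variation at most $2\sqrt2$. So this standard deviation integrates to at most 6 over $[0,1]$.

The endpoints of the path are $U_t(1)=\theta-a_t$ and $U_t(0)=-\theta+\alpha\sqrt t\,g'$, and
$$F(U_t(1))-F(U_t(0))=\int_0^1\langle\nabla F(U_t(p)),D_t\rangle\,dp+\int_0^1\langle\nabla F(U_t(p)),\dot G(p)\rangle\,dp .$$
The first integral has conditional mean $\langle V_t,D_t\rangle$ given $\mathcal F_t$. On $E_t$ we have $\|D_t\|\le2\varepsilon\sqrt d$, so the second integrand is at most
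$$\sup_{\|u\|\le2\varepsilon\sqrt d}|\langle\nabla F(-\mu+G(p)+u),\dot G(p)\rangle| .$$
This expression no longer involves $D_t$. We condition on $(S,f,G(p))$, apply Lemma 10 and integrate over $p$. Off $E_t$ we use $|F|\le1$. The result is
$$\mathbb EF(\theta-a_t)-\mathbb EF(U_t(0))\le\mathbb E[1_{E_t}\langle V_t,D_t\rangle]+\frac{12(2\varepsilon\sqrt d+\sigma)}{\sigma^2}+\frac8d.\tag{5}$$

*Step 4: Conclusion.* The divergence of $\mathcal N(0,(\sigma^2+t\alpha^2)I)$ from $\mathcal N(0,\sigma^2I)$ is at most $d(t\alpha^2/\sigma^2)^2/4$. Since $t\alpha^2\le\varepsilon$, Pinsker's inequality gives
$$\mathbb EF(U_t(0))\le\mathbb EF(-\theta)+\varepsilon\sqrt d/\sigma^2 .$$
Together with (4) and (5), this yields $\mathbb EF(\theta-a_T)\le\mathbb EF(-\theta)+2\delta$.

The test noise is independent of $a_T$. So the attacked positive example is labeled correctly with probability $\frac12(1+\mathbb EF(\theta-a_T))$. The standard error on the negative class is $\frac12(1+\mathbb EF(-\theta))$. Thus the attack fails on the positive class with probability at most $\delta$ plus the standard error on the negative class.

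Replacing $(\theta,\mu,\zeta,f)$ by their negatives gives the same statement with the classes exchanged. Averaging the two statements proves the theorem. ∎

**Proof of Theorem 6.** Again let $y=+1$. Put
$$\bar\sigma^2=\sigma^2+\rho^2,\qquad r=4\sqrt{nd}/\sigma\le\sqrt d,\qquad A=\{a:\|a\|_\infty\le\varepsilon,\ \|a\|\le r\}.$$
By the Gaussian tail bound and Chebyshev's inequality, the event $E=\{2\mu\in A\}$ has probability at least $1-3/d$.

Let $J=\lfloor\sqrt q\rfloor$. Consider a run of $J$ blocks, each consisting of $J$ independent queries $X_t\sim\mathcal N(0,\bar\sigma^2I)$. Let $f^t(x')$ be the answer that the defense would give to $x'$ at time $t$ of this run, given its private randomness. Let $F_j$ and $\bar F_j$ be the averages over block $j$ of $f^t_\sigma$ and $f^t_{\bar\sigma}$. The entire run is independent of $\zeta$, and $\bar F_j(u)=\mathbb E_\zeta F_j(u+\zeta)$.

*Step 1: Estimating all gradients.* Let $\mathcal U$ be a $d^{-2}$-net inside the ball of radius $2r$, with $|\mathcal U|\le(5d^3)^d$. For $u\in\mathcal U$, the adversary can compute
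$$Y_t(u)=f^t(X_t)\,\frac{X_t-u}{\bar\sigma^2}\exp\left(\frac{\langle u,X_t\rangle}{\bar\sigma^2}-\frac{\|u\|^2}{2\bar\sigma^2}\right).$$
Given $S$, the private randomness and the earlier queries, this vector has mean $\nabla f^t_{\bar\sigma}(u)$. Its $i$th coordinate has second moment
$$e^{\|u\|^2/\bar\sigma^2}\,\frac{\bar\sigma^2+u_i^2}{\bar\sigma^4}\le e^{8r^2/\sigma^2}\le q^{1/16}.$$

Clip each coordinate to $[-q^{1/8},q^{1/8}]$, which changes its conditional mean by at most $q^{-1/16}$. Average over block $j$, project onto the unit ball, and call the result $\hat V_j(u)$. The projection does not increase the error, because $\|\nabla\bar F_j\|\le1$.

By the Azuma–Hoeffding inequality, the martingale part of each coordinate of the average is sub-Gaussian with parameter $q^{1/8}/\sqrt J\le2q^{-1/8}$. Define
$$e_j=2d^{-2}+\max_{u\in\mathcal U}\|\hat V_j(u)-\nabla\bar F_j(u)\| .$$
Then $e_j$ is independent of $\zeta$. Since $q\ge d^{32}$,
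$$\mathbb Ee_j\le2d^{-2}+\sqrt d\left(q^{-1/16}+2q^{-1/8}\sqrt{2\log(2d|\mathcal U|)}\right)\le Cd^{-3/2}.$$
For every $\|u\|\le2r$, the gradient $\nabla\bar F_j(u)$ is within $e_j$ of one of the estimates.

*Step 2: The update.* Start with $a_1=0$. After block $j$, let $\hat v_j$ be the estimate $\hat V_j(u)$ that has the largest inner product with $2\theta-a_j$. Let $a_{j+1}$ be the projection of $a_j+(r/\sqrt J)\hat v_j$ onto $A$. On $E$, telescoping $\|2\mu-a_j\|^2$ gives
$$\frac1J\sum_j\langle\hat v_j,2\mu-a_j\rangle\le\frac r{\sqrt J}\le\frac Cd.\tag{6}$$

Let $W_j=\sup_{\|u\|\le2r}|\langle\nabla\bar F_j(u),\zeta\rangle|$. By Lemma 10, $\mathbb EW_j\le2(2r+\sigma)/\sigma^2$. On $E$, the mean value theorem provides a point $u$ with $\|u\|\le2r$ such that
$$\begin{aligned}\bar F_j(\mu-a_j)-\bar F_j(-\mu)&=\langle\nabla\bar F_j(u),2\mu-a_j\rangle\\&\le\langle\hat v_j,2\theta-a_j\rangle+e_j\|2\theta-a_j\|+2W_j\\&\le\langle\hat v_j,2\mu-a_j\rangle+e_j(2r+4\|\zeta\|)+4W_j .\end{aligned}\tag{7}$$
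The middle term in the last line has expectation at most $C/d$.

*Step 3: Returning to the true distribution.* Let $\zeta'$ be an independent copy of $\zeta$, and put $\zeta_\phi=\zeta\cos\phi+\zeta'\sin\phi$. Then $\zeta_\phi$ and its derivative $\dot\zeta_\phi$ are independent. By Jensen's inequality and Lemma 10,
$$\begin{aligned}\mathbb E\sup_{\|u\|\le2r}|F_j(u+\zeta)-\bar F_j(u)|&\le\int_0^{\pi/2}\mathbb E\sup_{\|u\|\le2r}|\langle\nabla F_j(u+\zeta_\phi),\dot\zeta_\phi\rangle|\,d\phi\\&\le\frac{\pi(2r+\sigma)}{\sigma^2}.\end{aligned}$$
On $E$ we apply this at $u=\mu-a_j$. We also have $\mathbb E\bar F_j(-\mu)=\mathbb EF_j(-\theta)$. With (6) and (7), it follows that
$$\frac1J\sum_j\mathbb EF_j(\theta-a_j)\le\frac1J\sum_j\mathbb EF_j(-\theta)+2\delta,\qquad\delta=C\left(\frac{\sqrt{nd}}{\sigma^3}+\frac1\sigma+\frac1d\right).\tag{8}$$

Now consider two adversaries that interrupt the run at a uniformly random time, say in block $j$. The first submits $x-a_j$ as its final query, using the negated construction when $y=-1$. The second submits $x$. Both are valid $q$-query adversaries, because $a_j$ uses only earlier blocks. As in Step 4 of the previous proof, (8) shows that their success probabilities sum to at least $1-\delta$. One of them succeeds with probability at least $(1-\delta)/2$. ∎

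**The lower bounds in Theorem 4.** Draw $\theta\sim\mathcal N(0,I)$. By Chebyshev's inequality, $\mathbb P[\theta\notin\Theta]\le8/d$. So if a defense has error at most 1% on $\Theta$, every adversary succeeds with probability at most 2% under this prior, for large $d$.

Given $S$, the two classes have laws $\mathcal N(\pm\mu,(\sigma^2+\rho^2)I)$. The adversary that submits $x$ at once therefore succeeds with probability at least
$$\tfrac12-\mathbb E\|\mu\|/\sigma\ge\tfrac12-\sqrt{n/n_0}.$$
This forces $n\ge n_0/5$ for both kinds of defense.

For stateless defenses, apply Theorem 5 with the smaller radius $\varepsilon\min\{1,c_0^2/100\}$. Suppose that $n$ is at most a small enough multiple of the minimum in the claimed bound. Then the hypotheses hold, and $\delta\le1/4$ for large $d$. The attack succeeds with probability above $0.7$, a contradiction.

For stateful defenses, the first condition on $n$ in Theorem 6 gives $\sqrt{nd}/\sigma^3\le1/(c_0^2\sqrt{\log d})$. So under both conditions, some adversary succeeds with probability $\frac12-o(1)$, again a contradiction. ∎

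## B Omitted proofs for general data models

In both proofs, an update is recorded as a letter $(t,b)\in[q]\times\{\pm1\}$, consisting of its time and its sign. Fix everything other than the secret under study, including the test example and all random coins. By induction, the word formed by the first $j$ updates determines the state after them. Likewise, a query is determined by its time and the word of earlier updates.

### B.1 Arbitrary signals

**Proof of Theorem 8.** Put $\Lambda_0=\log(10m/\delta)$, $\Lambda=\log(10mq/\delta)$ and
$$M=\lceil8d/\tau^2\rceil=\lceil3200\sigma^2/\eta^2\rceil .$$
For small $c$, the hypotheses give $\Lambda_0\le d/2$ and $\tau^2\ge16s^2\Lambda$.

*Step 1: The test noise.* Averaging the sub-Gaussian bound over a Gaussian $u$ gives $\mathbb Ee^{\|\xi\|^2/(4\sigma^2)}\le2^{d/2}$. So, except with probability $e^{-d/2}+2me^{-\Lambda_0}\le\delta/2$,
$$\|\xi\|\le2\sigma\sqrt d\qquad\text{and}\qquad|\langle z_i,\xi\rangle|\le2\sigma\sqrt{d\Lambda_0}\ \text{ for all }i .$$
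Fix such a $\xi$. Then $\|x+\Delta\|\le5\sigma\sqrt d$ whenever $\|\Delta\|\le\sqrt d$.

*Step 2: The number of patches.* Fix $i$, and condition on the adversary's coins and on all $\xi_j$ with $j\ne i$. The other states are now functions of the queries, so we record only the patches of $v_i$.

Each patch lowers $\|w_i-v_i\|^2$ by at least $\tau^2$. If there are $M$ or more patches, the state $v$ after the first $M$ satisfies $2\langle w_i,v\rangle-\|v\|^2\ge M\tau^2$. Since $2\langle z_i,v\rangle\le4d+\|v\|^2/2$, this implies
$$2\langle\xi_i,v\rangle-\tfrac12\|v\|^2\ge M\tau^2-4d\ge\tfrac12M\tau^2.\tag{9}$$
For a fixed $v$, sub-Gaussianity gives
$$\mathbb E\exp\left(\frac{2\langle\xi_i,v\rangle-\|v\|^2/2}{4s^2}\right)\le1 .$$
So (9) has probability at most $e^{-M\tau^2/(8s^2)}\le e^{-2M\Lambda}$. There are at most $(2q)^M\le e^{M\Lambda}$ possible vectors $v$. Hence there are fewer than $M$ patches, except with probability $e^{-\Lambda}$.

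*Step 3: The possible queries.* With fewer than $M$ patches, every query belongs to a fixed set of size at most $q\sum_{j<M}(2q)^j\le(2q)^M$. Except with probability $2e^{-\Lambda}$, every member $x+\Delta$ of this set with $\|\Delta\|\le\sqrt d$ satisfies
$$|\langle\xi_i,\Delta\rangle|\le2s\sqrt{dM\Lambda}.$$
Also $|\langle\xi_i,x\rangle|\le5s\sigma\sqrt{2d\Lambda}$, except with probability $2e^{-\Lambda}$. Summed over $i$, the failure probabilities in Steps 2 and 3 are at most $5me^{-\Lambda}\le\delta/2$.

*Step 4: Conclusion.* After a query $x+\Delta$ has been processed,
$$\langle v_i,x+\Delta\rangle-\langle z_i,z+\Delta\rangle=\langle v_i-w_i,x+\Delta\rangle+\langle z_i,\xi\rangle+\langle\xi_i,x\rangle+\langle\xi_i,\Delta\rangle .$$
The first term has absolute value at most $5\tau\sigma\sqrt d=\eta d/4$, by the stopping rule for patching. By the bounds above and the two hypotheses, each of the other terms has absolute value at most $\eta d/4$ when $c$ is small. ∎

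### B.2 Arbitrary learners

Put $\ell=\log(2q+1)$.

**Lemma 11.** *For each finite word $\omega$ over $[q]\times\{\pm1\}$, let $R_\omega$ be a positive random variable with $\mathbb ER_\omega\le1$. Then every random word $\Omega$ satisfies $\mathbb E\log R_\Omega\le(\mathbb E|\Omega|+1)\ell$.*

*Proof.* We have $\mathbb E[R_\Omega e^{-(|\Omega|+1)\ell}]\le\sum_{j\ge0}(2q)^j(2q+1)^{-j-1}=1$. Apply Jensen's inequality. ∎

**Proof of Theorem 9.** Let $h_1,\dots,h_k\sim\nu$ be independent, and put $\bar h=\frac1k\sum_ih_i$. The state is a distribution $Q$ on models, initially $\pi$. On a query $x'$, write $p=\mathbb E_{h\sim Q}h(x')$. While $|\bar h(x')-p|>\eta$, let $b=\operatorname{sgn}(\bar h(x')-p)$, reweight $Q$ by $e^{\eta bh(x')}$, normalize, and recompute $p$. Then output a fresh random label with mean $p$.

*Step 1: The number of updates.* Condition on the test example and all coins. By Hoeffding's lemma, the normalizing constant of an update is at most $e^{\eta bp+\eta^2/2}$. Each update therefore raises $\sum_i\log\frac{dQ}{d\pi}(h_i)$ by at least $k\eta^2/2$.

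Let $Q_\omega$ be the state determined by the word $\omega$, with $Q_\omega=\pi$ for words that cannot occur. Put
$$R_\omega=\prod_{i=1}^k\frac{(dQ_\omega/d\pi)(h_i)}{(d\nu/d\pi)(h_i)},$$
so that $\mathbb ER_\omega\le1$. Let $M\le\infty$ be the total number of updates, and put $M_j=\min\{M,j\}$. Lemma 11, applied to the first $M_j$ updates, gives
$$\tfrac12k\eta^2\,\mathbb EM_j-kK\le(\mathbb EM_j+1)\ell .$$
As $\ell\le k\eta^2/4$, we get $\mathbb EM_j\le4K/\eta^2+1$. Letting $j\to\infty$ gives the same bound for $\mathbb EM$. In particular, all loops end almost surely.

*Step 2: The final query.* The word of updates before the final query determines that query. Call it $x'_\omega\in\mathcal B(x)$. Let $I_i(\omega)$ indicate that $h_i\in H_{x,y}$ and $h_i(x'_\omega)\ne y$, and set $I_i(\omega)=0$ for words that cannot occur. Resistance to transfer gives $\mathbb Ee^{LI_i(\omega)}\le2$.

Apply Lemma 11 with $R_\omega=2^{-k}\exp(L\sum_iI_i(\omega))$ to the word $\Omega$ that occurs. This gives
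$$\mathbb E\,\frac1k\sum_iI_i(\Omega)\le\frac1L\left(\log2+\frac{(4K/\eta^2+2)\ell}k\right)\le\frac2L+\frac\eta2 .$$

Now remove the conditioning. The expected fraction of the models outside $H_{x,y}$ is at most $\beta$. So the expected fraction that err on the final query is at most $\beta+2/L+\eta/2$. The final label is wrong with probability $(1-yp)/2$, which exceeds this fraction by at most $\eta/2$. ∎

**The parameters in the Gaussian model.** Use the notation of Appendix A.1, and identify a model with its weight vector $w\sim\mathcal N(\theta,s^2I)$. With $\pi=\mathcal N(0,s^2I)$ we may take $K=d/s^2$. Let
$$H_{x,y}=\{w:y\langle w,x\rangle\ge\|\theta\|^2-0.1d\}.$$
Chebyshev's inequality gives $\beta\le C(\sigma^2/d+n_0/n)$. By (2), a model in $H_{x,y}$ errs on a fixed $x+\Delta$ only if $-y\langle\xi,\Delta\rangle\ge0.2d$. This has probability at most $e^{-0.32d/s^2}$. So we may take $L=0.32\,d/s^2$, and $K/L\le4$.
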